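# A SHORT CONVERGENCE PROOF FOR INCREMENTAL AND BROADCAST GRADIENT ALGORITHMS WITH STRONGLY CONVEX OBJECTIVES AND FIXED POINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of two theorems of Iiduka on distributed optimization in $\mathbb{R}^m$. They concern an incremental algorithm and a broadcast algorithm for minimizing a finite sum of strongly convex functions with Lipschitz continuous gradients over the nonempty common fixed point set of firmly nonexpansive mappings. We show that one round of either algorithm maps any given closed ball of positive radius, centered at the solution, into itself once the step size is small enough. Since a round with a small step size is also a contraction, convergence follows whenever the step sizes are positive, tend to zero, and have infinite sum. The proof needs no preliminary bound on the iterates, no asymptotic regularity, and no lemma on real sequences.

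*2020 Mathematics Subject Classification.* 47H09, 65K05, 90C25.

*Key words and phrases.* distributed optimization, firmly nonexpansive mapping, invariant ball, strongly convex function.

## 1. Introduction

In a peer-to-peer network, each participant has an objective and a constraint that it may wish to keep private. If each constraint is the fixed point set of a computable mapping, the peers can still optimize jointly. A peer receives a point, takes a gradient step for its own objective, applies its own mapping, and passes on the result. The peers may act one after another (the *incremental* algorithm), or simultaneously, with an operator averaging their results (the *broadcast* algorithm).

Motivated by storage allocation, Iiduka [5, Theorems 4.1 and 5.1] proved that both algorithms converge to the optimal point in $\mathbb{R}^m$. The objectives are assumed to be strongly convex with Lipschitz continuous gradients, and the mappings to be firmly nonexpansive with a common fixed point. The step sizes tend to zero, have infinite sum, and vary slowly. The proof first bounds the iterates. It then uses slow variation and a lemma on recursive inequalities to show that successive iterates differ by $o(\text{step size})$. Finally, it estimates the fixed point residuals and the objective values.

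For related algorithms, including variants of the hybrid steepest descent method [12], there are two well-known ways to avoid slow variation. One shows that the iterates are bounded, then that they approach the constraint set, and then that they approach the solution (see [3, 4, 13]). The other, due to Maingé [7], distinguishes two cases according to whether the distance to the solution is eventually monotone. It is used in [6, Theorem 3.2] for a parallel subgradient method, where boundedness is assumed, and in [8, Theorem 11] for a sequential method, where boundedness is proved first. The two cases can also be moved into a lemma on real sequences [9]. Several of these works treat more general spaces, mappings, or objectives than we do.

Our contribution is a proof of Iiduka's two theorems that omits all of these intermediate stages. It rests on two facts about *runs* of the algorithm.

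1. A run started *at the solution*, at a late enough time, stays as close to the solution as we please. This is because arbitrarily small balls about the solution are invariant for small step sizes.
2. Any two runs approach each other, because each round with a small step size is a contraction and the step sizes have infinite sum.

The first fact is obtained by passing to the limit twice in one inequality, and the second takes one line. As a by-product, the slow variation condition and the upper bound on the step sizes in [5] are removed. The latter was already noted to be inessential in [5].

Several ingredients are known. The two one-step estimates below are standard (see [12, Lemma 3.1] and the proofs in [5]), and we reprove them. Invariance of *large* balls is the usual way to bound the iterates, and trapping the iterates near the solution set is classical for subgradient methods [10]. Examining the steps that increase the distance to the solution is the idea behind [7]. Comparison with a second iteration is used in [1, 11] to reduce one convergence theorem to another. What we have not found in earlier work is the invariance of every small ball under the round mapping, which allows the contraction property to finish the proof unaided.

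Section 2 recalls the definitions. Section 3 states the problem and proves the one-step estimates. Sections 4 and 5 treat the incremental and broadcast algorithms, and Section 6 summarizes the argument.

## 2. Preliminaries

We work in $\mathbb{R}^m$ with the Euclidean inner product. The facts in this section are elementary and can be found in [2].

A mapping $T\colon\mathbb{R}^m\to\mathbb{R}^m$ is *firmly nonexpansive* if
$$\|T(x)-T(y)\|^2\le\langle x-y,\,T(x)-T(y)\rangle\qquad(x,y\in\mathbb{R}^m).$$
Such a mapping is nonexpansive (that is, $1$-Lipschitz), and $\mathrm{Fix}(T):=\{x: T(x)=x\}$ is closed and convex.

A differentiable function $g\colon\mathbb{R}^m\to\mathbb{R}$ is *$\alpha$-strongly convex*, where $\alpha>0$, if and only if
$$g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\frac{\alpha}{2}\|y-x\|^2\qquad(x,y\in\mathbb{R}^m).$$
Adding this inequality to the one with $x$ and $y$ exchanged gives
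$$\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\alpha\|x-y\|^2.\tag{2.1}$$
Such a function is coercive and strictly convex, so it has exactly one minimizer on each nonempty closed convex set.

## 3. Main Problem

Let $\mathcal{I}$ be a finite nonempty set of peers. Problems (4.1) and (5.1) of [5] are the cases $\mathcal{I}=\{1,\dots,K\}$ and $\mathcal{I}=\{0,\dots,K\}$ of the following.

**Problem 3.1.** *For each $i\in\mathcal{I}$, let $f_i\colon\mathbb{R}^m\to\mathbb{R}$ be differentiable and $\alpha_i$-strongly convex with an $L_i$-Lipschitz continuous gradient, and let $T_i\colon\mathbb{R}^m\to\mathbb{R}^m$ be firmly nonexpansive. Suppose that $C:=\bigcap_{i\in\mathcal{I}}\mathrm{Fix}(T_i)\neq\emptyset$.*
$$\textit{Minimize } f(x):=\sum_{i\in\mathcal{I}}f_i(x)\ \textit{ subject to } x\in C.$$

We denote the unique solution by $z$ and put $\alpha:=\min_i\alpha_i$ and $L:=\max_iL_i$. The update of peer $i$ with step size $t\ge0$ is
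$$S_t^{(i)}(x):=T_i\big(x-t\nabla f_i(x)\big).$$
It is jointly continuous in $(t,x)$, and $S_0^{(i)}=T_i$. We need two estimates for it.

**Proposition 3.1.** *In the setting of Problem 3.1, let $i\in\mathcal{I}$.*

(a) *If $0\le t\le\alpha/L^2$, then $S_t^{(i)}$ is $e^{-\alpha t/2}$-Lipschitz.*

(b) *If $t\ge0$, $x\in\mathbb{R}^m$, and $y=S_t^{(i)}(x)$, then*
$$\|y-x\|^2+2t\langle\nabla f_i(x),y-z\rangle\le\|x-z\|^2-\|y-z\|^2.$$

*Proof.* (a) Use the nonexpansivity of $T_i$, expand the square, and apply (2.1):
$$\big\|S_t^{(i)}(x)-S_t^{(i)}(x')\big\|^2\le(1-2\alpha t+L^2t^2)\|x-x'\|^2.$$
The factor on the right is at most $1-\alpha t\le e^{-\alpha t}$.

(b) Since $T_i(z)=z$, firm nonexpansivity gives $\|y-z\|^2\le\langle x-t\nabla f_i(x)-z,\,y-z\rangle$. Hence
$$2t\langle\nabla f_i(x),y-z\rangle\le2\langle x-y,y-z\rangle=\|x-z\|^2-\|y-z\|^2-\|y-x\|^2.\qquad\square$$

## 4. Convergence of the Incremental Algorithm

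In this section, $\mathcal{I}=\{1,\dots,K\}$.

**Assumption 4.1.** *The step sizes satisfy $t_n>0$, $\lim_{n\to\infty}t_n=0$, and $\sum_{n=0}^\infty t_n=\infty$.*

**Algorithm 4.1** (incremental algorithm [5]).

*Step 0. Choose any $c_0\in\mathbb{R}^m$ and set $n:=0$.*

*Step 1. Starting from $c_n^{(0)}:=c_n$, compute $c_n^{(i)}:=S_{t_n}^{(i)}\big(c_n^{(i-1)}\big)$ for $i=1,\dots,K$.*

*Step 2. Set $c_{n+1}:=c_n^{(K)}$, increase $n$ by one, and return to Step 1.*

**Theorem 4.1.** *In the setting of Problem 3.1, let Assumption 4.1 hold. Then the iterates of Algorithm 4.1 satisfy $\lim_{n\to\infty}c_n^{(i)}=z$ for every $i\in\mathcal{I}$.*

The step sizes in [5] are $t_n=\mu\lambda_n$ with $\mu,\lambda_n>0$. Conditions (C1) and (C2) there say that $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$, so Theorem 4.1 contains [5, Theorem 4.1]. We do not use the slow variation condition (C3), namely $\lambda_{n+1}^{-1}|\lambda_{n+1}^{-1}-\lambda_n^{-1}|\to0$. In particular, $t_n=1/(n+1)$ is allowed.

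*Proof.* Put $S_t:=S_t^{(K)}\circ\cdots\circ S_t^{(1)}$, so that $c_{n+1}=S_{t_n}(c_n)$. Fix $r>0$ and let $B:=\{x:\|x-z\|\le r\}$. We claim that
$$S_t(B)\subset B\quad\text{for all sufficiently small } t>0.\tag{4.1}$$

Suppose not. Then there are positive numbers $s_k\to0$ and points $u_k\in B$ with $S_{s_k}(u_k)\notin B$. Since $B$ is compact, we may assume that $u_k\to u$. Put $u_k^{(0)}:=u_k$ and $u_k^{(i)}:=S_{s_k}^{(i)}(u_k^{(i-1)})$. By continuity, $u_k^{(i)}\to u^{(i)}$, where $u^{(0)}=u$ and $u^{(i)}=T_i(u^{(i-1)})$. Summing Proposition 3.1(b) over $i$ gives
$$\begin{aligned}\sum_{i\in\mathcal{I}}\big\|u_k^{(i)}-u_k^{(i-1)}\big\|^2&+2s_k\sum_{i\in\mathcal{I}}\big\langle\nabla f_i(u_k^{(i-1)}),\,u_k^{(i)}-z\big\rangle\\&\le\|u_k-z\|^2-\|S_{s_k}(u_k)-z\|^2<0.\end{aligned}\tag{4.2}$$

Both sums converge as $k\to\infty$. Since $s_k\to0$, the limit of (4.2) gives $\sum_i\|u^{(i)}-u^{(i-1)}\|^2\le0$. Thus every $u^{(i)}$ equals $u$, and so $u\in C$.

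Now discard the first sum in (4.2), divide by $2s_k$, and let $k\to\infty$ again. Together with the convexity of $f$, this gives
$$f(u)-f(z)\le\langle\nabla f(u),u-z\rangle\le0.$$
Hence $u=z$, by uniqueness of the solution. But then the points $S_{s_k}(u_k)=u_k^{(K)}$, which lie outside $B$, converge to the center of $B$. This contradiction proves (4.1).

Choose $N$ such that $S_{t_n}(B)\subset B$ and $t_n\le\alpha/L^2$ for all $n\ge N$. Define a second run by $w_N:=z$ and $w_{n+1}:=S_{t_n}(w_n)$. This run stays in $B$, and $S_{t_n}$ is $e^{-\alpha t_n/2}$-Lipschitz for $n\ge N$ by Proposition 3.1(a). Therefore, for $n\ge N$,
$$\|c_n-z\|\le\|w_n-z\|+\|c_n-w_n\|\le r+\exp\Big(-\frac{\alpha}{2}\sum_{j=N}^{n-1}t_j\Big)\|c_N-z\|.\tag{4.3}$$
The last term tends to zero and $r>0$ was arbitrary, so $c_n\to z$.

Finally, continuity and induction on $i$ give $c_n^{(i)}=S_{t_n}^{(i)}(c_n^{(i-1)})\to T_i(z)=z$. $\square$

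## 5. Convergence of the Broadcast Algorithm

In this section, $\mathcal{I}=\{0,1,\dots,K\}$, where peer $0$ is the operator.

**Algorithm 5.1** (broadcast algorithm [5]).

*Step 0. Choose any $p_0\in\mathbb{R}^m$ and set $n:=0$.*

*Step 1. Compute $p_{n+1}^{(i)}:=S_{t_n}^{(i)}(p_n)$ for every $i\in\mathcal{I}$.*

*Step 2. Set $p_{n+1}:=\frac{1}{K+1}\sum_{i\in\mathcal{I}}p_{n+1}^{(i)}$, increase $n$ by one, and return to Step 1.*

**Theorem 5.1.** *In the setting of Problem 3.1, let Assumption 4.1 hold. Then the iterates of Algorithm 5.1 satisfy $\lim_{n\to\infty}p_n=z$.*

Taking $t_n=\mu\lambda_n$ gives [5, Theorem 5.1]. The only change in the proof is that convexity of the squared norm replaces telescoping.

*Proof.* Put $S_t:=\frac{1}{K+1}\sum_{i\in\mathcal{I}}S_t^{(i)}$, so that $p_{n+1}=S_{t_n}(p_n)$. Fix $r>0$ and let $B$ be as before. Suppose that (4.1) fails for this $S_t$. Take positive $s_k\to0$ and $u_k\in B$ with $S_{s_k}(u_k)\notin B$ and $u_k\to u$. Then $v_k^{(i)}:=S_{s_k}^{(i)}(u_k)\to T_i(u)$. Proposition 3.1(b) and the convexity of $\|\cdot\|^2$ give
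$$\begin{aligned}\sum_{i\in\mathcal{I}}\big\|v_k^{(i)}-u_k\big\|^2&+2s_k\sum_{i\in\mathcal{I}}\big\langle\nabla f_i(u_k),\,v_k^{(i)}-z\big\rangle\\&\le(K+1)\big(\|u_k-z\|^2-\|S_{s_k}(u_k)-z\|^2\big)<0.\end{aligned}$$
Letting $k\to\infty$ shows that $T_i(u)=u$ for all $i$. Discarding the first sum, dividing by $2s_k$, and letting $k\to\infty$ shows that $f(u)-f(z)\le\langle\nabla f(u),u-z\rangle\le0$. Hence $S_{s_k}(u_k)\to u=z$, which contradicts $S_{s_k}(u_k)\notin B$.

Thus (4.1) holds. For $0\le t\le\alpha/L^2$, the mapping $S_t$ is $e^{-\alpha t/2}$-Lipschitz, being an average of such mappings. So (4.3) holds with $p_n$ and $p_N$ in place of $c_n$ and $c_N$, and $p_n\to z$. $\square$

## 6. Conclusion

We proved that the incremental and broadcast algorithms of [5] converge to the solution of Problem 3.1 for all positive step sizes that tend to zero and have infinite sum. The first of these two conditions eventually makes each ball of positive radius about the solution invariant. The second makes the effect of the starting point disappear. The proof uses compactness, and like the original proof it gives no rate of convergence.
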